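# A Sharp Dimension Threshold for Cost-Sensitive Support Vector Machines in Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cost-sensitive support vector machines (CSSVMs) are often fitted to rare-event data with many redundant covariates. We determine how many such covariates they tolerate. The minority probability $\pi$ decays polynomially in $n$, and the majority cost is $c\asymp\pi^a$ with $0<a<1$. The classes overlap in a fixed number of bounded signal covariates, and there are $d$ independent, bounded, standardized redundant covariates. Let $\xi$ be the smallest out-of-sample hinge loss of a linear score. If $d\sim\kappa\, n\xi\log(c/\pi)$, the CSSVM is consistent when $\kappa<1$ and inconsistent when $\kappa>1$. This threshold exceeds the minority sample size by a logarithmic factor. Under a condition on the edge of the majority support, we give matching upper and lower bounds for the redundant coefficients below the threshold. In an explicit example, the uniform rate of Chen, Liao, Xu and Yang holds in a window of dimensions and fails on both sides of it.

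*Key words and phrases:* Imbalanced data, Model averaging, Phase transition, Uniform convergence rate.

## 1. Introduction

### 1.1 Cost-sensitive Classification with a Rare Class

The CSSVM (Veropoulos et al., 1999) multiplies the hinge loss of the majority class by a cost $c\le1$. Chen, Liao, Xu and Yang (preprint SS-2024-0012), henceforth CLXY, average CSSVMs over candidate models while the minority probability $\pi$ may tend to zero. They take $c\asymp\pi^{3/2-1/\nu}$, where $\nu=1$ for weak imbalance and $1<\nu\le2$ for strong imbalance. With $p$ covariates and at most $d_{max}$ per candidate, their Theorem 1 gives the uniform rate

$$\rho_n=\left(\frac{d_{max}\log p}{n\pi^{2-2/\nu}}\right)^{1/2}.\tag{1.1}$$

For $\nu=1$ this is the rate of balanced data, although only about $m=n\pi$ observations are in the minority class. Their Theorem 2 gives asymptotic optimality of cross-validated weights. When the best loss is of order $\pi$, it requires $d_{max}^2\log p=o(m)$.

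Both theorems assume a Hessian bound that cannot hold when $\pi\to0$ (Remark 1). This leaves two questions open for a rare class: how large may a candidate be, and is (1.1) the right rate?

### 1.2 The Role of the Dimension

For fixed class probabilities, SVM coefficients have been studied in fixed dimension (Koo et al., 2008; Chang et al., 2026) and in growing dimension (Zhang et al., 2016; Zou et al., 2023). Owen (2007), Qiao and Zhang (2015) and Glasserman and Li (2021) let the imbalance diverge with the dimension fixed. Aghbalou et al. (2023) bound the balanced risk in terms of $m$. Lyu et al. (2025) treat Gaussian mixtures with $d$ proportional to $n$, and also the hard-margin SVM under polynomial imbalance with a diverging signal. To our knowledge, no earlier work locates the dimension at which a soft-margin SVM ceases to be consistent as $\pi\to0$.

Several of our ideas have precedents. Gardner's (1988) replica calculation indicates that sparse random labels become linearly separable near dimension $2m\log(1/\pi)$. Our threshold has a similar form, but it concerns estimation and depends on the cost and the class overlap. Fast rates for slopes near a support boundary occur in extremal quantile regression (Chernozhukov, 2005). Our proofs use the centroid form of SVM duality (Bennett and Bredensteiner, 2000), and exponential tilting as applied to random polytopes by Dyer et al. (1992).

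We obtain three results for a model with bounded signal covariates and independent redundant ones.

First, the consistency threshold is $n\xi\log(c/\pi)$, with leading constant one, whatever the bounded standardized law of the redundant covariates. The admissible dimension thus rises from $o(m^{1/2})$ to order $m\log n$, and consistency fails at any larger multiple of the threshold.

Second, under an edge condition, the norm of the redundant coefficients grows like $d^{1/2}$ while $d=O(m)$, and exponentially in $d/m$ from there to the threshold.

Third, in an explicit example with $\nu<2$, the rate (1.1) holds for $\pi^{1-2/\nu}\lesssim d_{max}\lesssim m$ and fails outside this window, on the scale of powers of $n$.

Section 2 describes the model, Section 3 states the general results, and Section 4 treats the example. Section 5 concludes. All proofs are in the Supplementary Material that follows it.

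## 2. Model Setup

### 2.1 Cost-sensitive Support Vector Machine

We observe $n$ independent copies $(y_i,u_i,z_i)$ of $(Y,U,Z)$, where $P(Y=1)=\pi=1-P(Y=-1)$. The signal $U\in\mathbb R^s$ has law $P_\pm$ given $Y=\pm1$. The redundant vector $Z\in\mathbb R^d$ is independent of $(Y,U)$. We also write $P_\pm$ and $E_\pm$ for the class-conditional law and expectation of $(U,Z)$.

Let $X=(1,U^{\rm T},Z^{\rm T})^{\rm T}$, and let $\tilde\beta$ be $\beta$ without its intercept. Put $\psi(1)=1$ and $\psi(-1)=c$. The CSSVM $\hat\beta$ is any minimizer of

$$\sum_{i=1}^n\psi(y_i)(1-y_ix_i^{\rm T}\beta)_++\frac\lambda2\|\tilde\beta\|^2.\tag{2.1}$$

Its out-of-sample loss is $L(\hat\beta)$, where $L(\beta)=E\{\psi(Y)(1-YX^{\rm T}\beta)_+\}$.

Write $X^{\rm T}\beta=-1+2\{g(U)+\theta^{\rm T}Z\}$ with $g$ affine, and identify $g$ with its coefficient vector. Set

$$m=n\pi,\qquad \epsilon=\frac{\pi}{c(1-\pi)},\qquad \ell=\log n,\qquad \bar d=\max(d,\ell^3).$$

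Let $\hat P_+$ be the sum over minority observations divided by $m$. Let $\hat P_-$ be the sum over majority observations divided by $n(1-\pi)$. Then $L=2\pi R$ and (2.1) equals $2m\hat R$, where

$$R(g,\theta)=E_+(1-g-\theta^{\rm T}Z)_++\epsilon^{-1}E_-(g+\theta^{\rm T}Z)_+,$$

$$\hat R(g,\theta)=\hat P_+(1-g-\theta^{\rm T}Z)_++\epsilon^{-1}\hat P_-(g+\theta^{\rm T}Z)_++\frac\lambda m(\|\nabla g\|^2+\|\theta\|^2).$$

Jensen's inequality gives $R(g,\theta)\ge R(g,0)$. The pseudo-true parameter $\beta^*$ is taken to be a minimizer $(g^*,0)$ of $R$, and $\xi=L(\beta^*)$.

Let $A$ be the convex hull of the support of $U$ under $P_-$. As $\epsilon\to0$, the majority term becomes a constraint, which leads to

$$q=\min\{J(g):g\le0\text{ on }A\},\qquad J(g)=E_+(1-g)_+.\tag{2.2}$$

### 2.2 Candidate Models

For model averaging we use nested candidates $k=0,\dots,K$. Candidate $k$ contains $U$ and the first $k$ redundant covariates. Its estimator and target, padded with zeros, are $\hat\beta_{(k)}$ and $\beta^*_{(k)}$. For $w$ in the unit simplex, put $L_n(w)=L(\sum_kw_k\hat\beta_{(k)})$.

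## 3. Theoretical Properties

A statement holds *with high probability* if, for every fixed $D$, it holds with probability $1-O(n^{-D})$. Constants $C$ may depend on $D$. We use the following conditions.

**Condition 1.** $\pi\asymp n^{-b}$ and $c\asymp\pi^a$ for fixed $a,b\in(0,1)$, and $0\le\lambda\le C(m\ell)^{1/2}$.

**Condition 2.** The coordinates of $Z$ are independent with a common fixed law that has mean zero, variance one and support in $[-B,B]$.

**Condition 3.** The laws of $U$ under $P_\pm$ are fixed, with compact supports and bounded densities. Moreover, $P_+(\operatorname{int}A)>0$ and (2.2) has a unique minimizer $g_0$.

**Condition 4.** $E_+U\notin A$, and there are $\alpha\ge1$ and $x_0>0$ with the following property. For unit vectors $e$ near $\nabla g_0/\|\nabla g_0\|$, the $P_-$-density of $\max_{u\in A}e^{\rm T}u-e^{\rm T}U$ is at most $Cx^{\alpha-1}$ on $(0,\infty)$ and at least $x^{\alpha-1}/C$ on $(0,x_0)$.

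Condition 1 includes the costs of CLXY for $1\le\nu<2$, and their penalties when $p$ is polynomial in $n$.

Under Condition 3, $q\in(0,1]$ is the minority mass on the loss side of the limiting margin. If $E_+U\in A$, as under common support, then $q=1$ and $g_0=0$. The limit is then the constant classifier, a degeneracy studied by Rifkin et al. (1999). Otherwise $q<1$ and $g_0$ is not constant. Theorem 1 covers both cases.

Condition 4 concerns the second case. Its density bounds hold with $\alpha=1$ when $s=1$ and the majority density is bounded below near its endpoints. They hold with $\alpha=(s+1)/2$ when the majority class is uniform on a ball.

**Remark 1.** The Hessian of $L$ at $\beta^*$ has intercept entry $\pi f_+(1)+c(1-\pi)f_-(-1)$, where $f_\pm$ are the class densities of $X^{\rm T}\beta^*$. Condition 3 of CLXY bounds these two densities, and their Condition 7 gives $c\to0$ when $\pi\to0$. The entry then tends to zero, whereas their Condition 4 bounds the smallest eigenvalue away from zero. Our lower bounds therefore do not contradict their theorems. They show when the conclusions extend to a rare class.

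Define

$$d^*=2qm\log(1/\epsilon).$$

**Theorem 1.** *Under Conditions 1–3, $\xi\sim2q\pi$, so that $d^*\sim n\xi\log(c/\pi)$.*

*(i) If $\limsup d/d^*<1$, then with high probability $\|\hat\beta-\beta^*\|=o(1)$ and $L(\hat\beta)/\xi=1+o(1)$.*

*(ii) If $d/d^*\to\kappa\in(1,\infty)$, there is $\delta>0$ such that, with probability tending to one, $\|\hat\beta-\beta^*\|\ge\delta$ and $L(\hat\beta)/\xi\ge1+\delta$.*

The constant has a geometric explanation. In the redundant coordinates, the centroid of the roughly $qm$ minority support vectors has norm about $\{d/(qm)\}^{1/2}$. The majority support vectors must reproduce this centroid, and they form a fraction of order $\epsilon$ of their class. Such a fraction can shift its centroid by about $\{2\log(1/\epsilon)\}^{1/2}$. The two lengths agree at $d=d^*$.

**Corollary 1.** *Assume Conditions 1–3. If $\limsup K/d^*<1$, then $\sup_wL_n(w)/\inf_wL_n(w)\to1$ in probability. If $\liminf K/d^*>1$, this ratio is bounded away from one with probability tending to one.*

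Thus, for these candidates, every weight vector is asymptotically optimal below $d^*$. The choice of weights matters to first order above $d^*$, a range that the optimality theorem of CLXY excludes.

**Theorem 2.** *Assume Conditions 1–4 and $\limsup d/d^*<1$. Put $\omega=\epsilon^{1/\alpha}$. The following hold with high probability.*

*(i) If $d=O(m)$, then $\|\hat\theta\|\le C\omega(\bar d/m)^{1/2}$. If also $d\ge\ell^3$, then $\|\hat\theta\|\asymp\omega(d/m)^{1/2}$.*

*(ii) If $d/m\to\infty$, then*

$$\|\hat\theta\|=\omega\exp\left\{(1+o(1))\frac{d}{2\alpha qm}\right\}.$$

*In particular, $\|\hat\theta\|=\epsilon^{(1-\kappa)/\alpha+o(1)}$ when $d/d^*\to\kappa\in(0,1)$.*

**Remark 2.** For $\alpha=1$ and $a=3/2-1/\nu$, the order in (i) is $\{d/(n\pi^{2-2/\nu})\}^{1/2}$. This is (1.1) without its logarithm. In particular, the cost $c\asymp\pi^{1/2}$ gives the redundant coefficients the balanced-data rate $(d/n)^{1/2}$. Part (ii) shows that this rate is lost as soon as $d/m\to\infty$.

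## 4. An Example

We now consider the whole coefficient vector.

**Example 1.** Let $s=1$, and let $U$ be uniform on $[-1,0]$ under $P_-$ and uniform on $[-1,3]$ under $P_+$.

Here $J(\gamma u)=(1+\gamma)^2/(8\gamma)$ for $\gamma\ge1/3$, and the other feasible functions with maximum zero on $A$ give $J\ge2/3$. Hence Conditions 3 and 4 hold with $g_0(u)=u$, $q=1/2$ and $\alpha=1$. Let $\beta_1$ denote the coefficient of $U$.

**Theorem 3.** *In Example 1, assume Conditions 1 and 2 with $a\ge1/2$, and let $d\le m/\ell^3$.*

*(i) With high probability, $\|\hat\beta-\beta^*\|\le C(\ell/m)^{1/2}(1+\epsilon d^{1/2})$.*

*(ii) If $\epsilon^2d\ell\to0$, then $m^{1/2}(\hat\beta_1-\beta_1^*)+16\lambda m^{-1/2}$ converges in distribution to $N(0,32/3)$.*

The slow rate in (ii) has a simple cause. Adding one to the intercept of $\beta^*$ gives a direction whose score vanishes on the majority margin $X^{\rm T}\beta^*=-1$. The majority class contributes no curvature in that direction, whatever its cost.

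**Corollary 2.** *In Example 1, assume Conditions 1 and 2 with $a=3/2-1/\nu$ and $1\le\nu<2$. Let $K\asymp n^x$ with $x>0$ and $x\ne1-b$. Define $\rho_n$ by (1.1) with $d_{max}\asymp p\asymp K$, and suppose $\rho_n\to0$. Then*

$$\max_{k\le K}\|\hat\beta_{(k)}-\beta^*_{(k)}\|=O_p(\rho_n)\quad\text{if and only if}\quad b(2/\nu-1)\le x<1-b.$$

*Inside this window the bound is also uniform over the leave-one-out fits.*

The window is nonempty exactly when $b<\nu/2$. For polynomial $\pi$, this is the lower bound on $\pi$ in CLXY's definitions of weak and strong imbalance. So in this example their definitions identify precisely the imbalance levels that admit a window. The rate itself also needs a *lower* bound on the dimension.

## 5. Conclusion

With independent redundant covariates, a CSSVM remains consistent up to dimension $n\xi\log(c/\pi)$ and fails at any larger multiple of it. Its error changes form earlier, when the dimension passes the minority sample size. Our lower bounds concern the CSSVM itself, not procedures that first discard covariates. We have not treated the critical case $\kappa=1$, the balanced cost $a=1$, or signal distributions that are unbounded or vary with $n$.

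## Supplementary Material

### A. Preliminaries

Throughout, $d=O(m\ell)$. Put $t=\{2\log(1/\epsilon)\}^{1/2}$, so that $t^2\asymp\ell$ and $d^*=qmt^2$. Let $M(g)=\max_Ag$. A *wedge* is an intersection of two open or closed halfspaces, which may be degenerate. *Negligible* means $O(n^{-D})$ for every $D$.

**Lemma A.1.** *With high probability, the following hold simultaneously for all $d\le Cm\ell$, with $\Gamma=C\bar d\ell/n$.*

- *(E1) Every wedge $\mathcal C\subset\mathbb R^{s+d}$ satisfies $|\hat P_-(\mathcal C)-P_-(\mathcal C)|\le\{\Gamma P_-(\mathcal C)\}^{1/2}+\Gamma$.*
- *(E2) Every wedge $\mathcal C\subset\mathbb R^s$ satisfies $|\hat P_+(\mathcal C)-P_+(\mathcal C)|\le C\{P_+(\mathcal C)\ell/m\}^{1/2}+C\ell/m$.*
- *(E3) Suppose a halfspace of $\mathbb R^s$ contains the $u_j$ of exactly $k$ minority observations, and let $z$ be the sum of their $z_j$. Then $|\|z\|-(kd)^{1/2}|$ and $\|z\|_\infty$ are at most $C(k\ell)^{1/2}$, and $\max_i|z^{\rm T}z_i|\le C\{d+(kd\ell)^{1/2}\}$.*
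- *(E4) For every index set $I$ and every $\theta$, $\sum_{i\in I}(\theta^{\rm T}z_i)^2\le C\|\theta\|^2(d+|I|\ell)$.*

*Proof.* For a class of sets with shatter coefficient $\mathbb S$, with probability at least $1-\delta$ every set satisfies $|P_n-P|\le2(Px)^{1/2}+4x$, where $x=n^{-1}\log\{8\mathbb S(2n)/\delta\}$ (Boucheron et al., 2005, Theorem 5.1). Wedges in $\mathbb R^j$ have $\mathbb S(2n)\le(2n+1)^{2j+2}$. Applying this to $\mathcal C\times\{Y=\pm1\}$ gives (E1) and (E2).

For (E3), condition on the $(y_i,u_i)$, which leaves at most $(n+1)^{s+1}$ index sets. A vector with independent, unit-variance, uniformly sub-Gaussian coordinates has norm within $Cx$ of $d^{1/2}$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 3.1.1). Apply this to $k^{-1/2}z$. The other two bounds follow from Hoeffding's inequality; for the last, condition on $z_i$ and separate the term $\|z_i\|^2\le B^2d$.

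A $k\times d$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C(k^{1/2}+d^{1/2}+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound over $I$ gives (E4). Finally, take a union bound over $d$. ∎

We work on this event. Apart from one use of Markov's inequality and one of the central limit theorem, the arguments below are deterministic. They apply along any sequence of dimensions and of samples in the event, so the resulting bounds are uniform. Integrating (E2) over level sets also controls the $\hat P_+$-average of a bounded affine function over a halfspace.

**Lemma A.2.** *Let $S=\{g_0<1\}$. Then $P_+(S)=q>0$, $E_+(U\mid S)\in A$ and $M(g_0)=0$. If $R(g_n,0)\le q+o(1)$, then $g_n\to g_0$. Consequently $g^*\to g_0$ and $\min R\to q$.*

*Proof.* Choose $r_0>0$ so that the set $A_0$ of points whose $r_0$-ball lies in $A$ has positive $P_+$-mass. Then

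$$J(g)\ge P_+(A_0)\{1-M(g)+r_0\|\nabla g\|\},\tag{A.1}$$

so $q>0$.

Since $P_+(g_0=1)=0$, $J$ is differentiable at $g_0$. The first-order condition on the cone $\{M(g)\le0\}$ gives $E_+(g_01_S)=0$, and $E_+(g1_S)\le0$ for every $g$ in the cone. The equality gives $q=P_+(S)$. The inequality and separation give $E_+(U\mid S)\in A$. As $g_0$ vanishes at that point, $M(g_0)=0$.

By compactness, the $P_-$-masses of balls of radius $x$ centered in the support are bounded below by some $p(x)>0$. Hence

$$P_-\{g\ge M(g)-x\|\nabla g\|\}\ge p(x).\tag{A.2}$$

So $R(g,0)\le2$ implies $M(g)\le x\|\nabla g\|+2\epsilon/p(x)$ for every $x>0$. With $x=r_0/2$ and (A.1), this bounds $g$. Every limit point of $g_n$ therefore has $M\le0$ and $J\le q$, and so equals $g_0$. The last claims follow because $R(g_0,0)=q$ and $R(g,0)\ge J(g)$. ∎

**Lemma A.3.** *There is $\eta>0$ with the following property. For every $\delta\in(0,1)$ there are $v_0,C>0$ such that, for all $d$, all $\theta$ and all $v$ with $\|v\|_\infty\le v_0$,*

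$$P(\theta^{\rm T}Z\ge\theta^{\rm T}v+\eta\|\theta\|)\ge C^{-1}e^{-(1+\delta)\|v\|^2/2},\qquad Ee^{v^{\rm T}Z}\le e^{(1+\delta)\|v\|^2/2}.$$

*Proof.* The function $\Lambda(x)=\log Ee^{xZ_1}$ equals $x^2/2+O(|x|^3)$ near zero, which gives the second bound.

For the first, take $\|\theta\|=1$ and solve $\Lambda'(x_j)=v_j$. Define $Q$ by $\log(dQ/dP)=\sum_j\{x_jZ_j-\Lambda(x_j)\}$. For small $v_0$, this logarithm has $Q$-mean at most $(1+\delta/2)\|v\|^2/2$ and $Q$-variance at most $4\|v\|^2$.

Under $Q$, the variable $T=\theta^{\rm T}(Z-v)$ is centered, with variance at least $1/2$ and fourth moment at most $48B^4$. Hölder's inequality bounds $E_QT_+=E_Q|T|/2$ from below. The Paley–Zygmund inequality then gives $Q(T\ge\eta)\ge2\eta$ for some $\eta$ depending only on $B$. Chebyshev's inequality for the logarithm yields

$$P(T\ge\eta)\ge\eta\exp\{-(1+\delta/2)\|v\|^2/2-2\eta^{-1/2}\|v\|\}.$$

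Finally, $2\eta^{-1/2}\|v\|\le\delta\|v\|^2/4+4/(\eta\delta)$. ∎

**Lemma A.4.** *For each $\sigma\in(0,1)$ there is $v_0>0$ such that the following holds with $V_\sigma=\{v:\|v\|\le\sigma t,\ \|v\|_\infty\le v_0\}$. If $g$ stays bounded and $P_-(g+\theta^{\rm T}Z>0)\le3\epsilon$, then*

$$M(g)+\max_{v\in V_\sigma}\theta^{\rm T}v\le o(1).$$

*Proof.* Choose $\delta$ with $(1+\delta)\sigma^2<1$, and fix $x>0$. Suppose $M(g)+\theta^{\rm T}v>x\|\nabla g\|$ for some $v\in V_\sigma$. By (A.2), Lemma A.3 and independence, the probability in question is at least $p(x)\epsilon^{(1+\delta)\sigma^2}/C$. This exceeds $3\epsilon$ for large $n$. Since $x$ is arbitrary, the claim follows. ∎

At a minimizer $(\hat g,\hat\theta)$ there are multipliers $\phi_i\in[0,1]$, equal to one where the argument of the hinge is positive and to zero where it is negative, such that

$$\hat P_+\phi=\epsilon^{-1}\hat P_-\phi=:\hat q,\qquad \hat P_+(\phi Z)=\epsilon^{-1}\hat P_-(\phi Z)+2\lambda\hat\theta/m.\tag{A.3}$$

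The second equation also holds with $(U,\nabla\hat g)$ in place of $(Z,\hat\theta)$.

Let $H=\{\hat g(U)+\hat\theta^{\rm T}Z>0\}$. Then $\hat P_-(H)\le\epsilon\hat q\le\{1+o(1)\}\epsilon$. Since $\Gamma/\epsilon\asymp c\bar d\ell/m\to0$, (E1) gives

$$P_-(H)\le3\epsilon.\tag{A.4}$$

### B. Proofs of Theorem 1 and Corollary 1

Lemma A.2 gives $\xi\sim2q\pi$. By passing to subsequences, we may assume $d/d^*\to\kappa$.

*Step 1: a lower bound for $\hat R$.* On the segment from $(g_0,0)$ to $(\hat g,\hat\theta)$, let $(g,\theta)$ be the last point with $\|g-g_0\|\le1$. Convexity gives

$$\hat R(g,\theta)\le\hat R(g_0,0)=q+o(1).$$

Since $g_0\le0$ on $A$, (A.4) gives $P_-(g+\theta^{\rm T}Z>0)\le3\epsilon$. Take a subsequence along which $g\to g_1$. By Lemma A.4, $r=-M(g_1)\ge0$.

Fix a halfspace $S'\subset\mathbb R^s$ and put $v'=\hat P_+(Z1_{S'})$. By (E2) and (E3), $\|v'\|_\infty\to0$ and $\|v'\|/t\to\{\kappa qP_+(S')\}^{1/2}$. Dividing $v'$ by any constant larger than this limit eventually puts it in some $V_\sigma$. Lemma A.4 thus gives $\limsup\theta^{\rm T}v'\le r\{\kappa qP_+(S')\}^{1/2}$. Using $x_+\ge x1_{S'}$ in the minority loss, we obtain

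$$\liminf\hat R(g,\theta)\ge E_+\{(1-g_1)1_{S'}\}-r\{\kappa qP_+(S')\}^{1/2}.\tag{B.1}$$

*Step 2: the case $\kappa<1$.* Take $S'=S$. By Lemma A.2, the right side of (B.1) is at least $q+rq(1-\kappa^{1/2})$, so $r=0$. Taking $S'=\{g_1<1\}$ now gives $J(g_1)\le q$, so $g_1=g_0$. Hence $(g,\theta)=(\hat g,\hat\theta)$ eventually, and $\hat g\to g_0$.

Lemma A.4 then gives $\max_{V_{1/2}}\hat\theta^{\rm T}v\to0$. The support function of the intersection of a cube and a ball is the infimal convolution of their support functions. Therefore

$$\hat\theta=\theta_1+\theta_2,\qquad\|\theta_1\|_1\to0,\qquad t\|\theta_2\|\to0.\tag{B.2}$$

In particular, $\|\hat\beta-\beta^*\|\to0$.

As $\theta_2^{\rm T}Z$ is sub-Gaussian, (A.4) gives $E_-(|\theta_2^{\rm T}Z|1_H)\le C\epsilon t\|\theta_2\|$. Thus

$$R(\hat g,\hat\theta)\le J(\hat g)+\|\hat\theta\|+3M(\hat g)_++3B\|\theta_1\|_1+Ct\|\theta_2\|\to q.$$

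This proves (i).

*Step 3: the case $\kappa>1$.* Fix $\zeta\in(1,\kappa^{1/2})$ and $r\in(0,1)$. Set

$$v=\frac{\hat P_+(Z1_S)}{q\zeta},\qquad g'=g_0-r,\qquad\theta'=\frac{rv}{\|v\|^2}.$$

Then $\|v\|_\infty\to0$ and $\|v\|/t\to\kappa^{1/2}/\zeta>1$.

The majority loss of $(g',\theta')$ at any point is at most $r\exp(v^{\rm T}Z-\|v\|^2)$. Condition on the labels and the minority sample. By Lemma A.3 with small $\delta$, this loss has mean at most $r\exp\{-(1-\delta)\|v\|^2/2\}=o(\epsilon)$. Markov's inequality shows that the majority term of $\hat R(g',\theta')$ is $o_p(1)$. The penalty is $o(1)$.

For the minority term, put $x=1-g_0(U)$ and $y=r-\theta'^{\rm T}Z$. We have

$$(x+y)_+\le x_++y1_S+|y|1\{|x|\le r^{1/2}\}+y^2/r^{1/2}.$$

Here $\hat P_+(y1_S)=-rq(\zeta-1)+o(1)$. Also $\hat P_+y^2\le Cr^2$ by (E4), and $\hat P_+(|x|\le r^{1/2})\le Cr^{1/2}+o(1)$ by (E2). The Cauchy–Schwarz inequality gives

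$$\hat R(g',\theta')\le q-rq(\zeta-1)+Cr^{5/4}+o_p(1).$$

Choosing $r$ small, we find $\delta_1>0$ such that $\min\hat R\le q-\delta_1$ with probability tending to one.

If $\hat g\to g_0$ along a sequence of such samples, (B.1) with $g_1=g_0$ and $S'=S$ would give $\liminf\min\hat R\ge q$, a contradiction. So $\hat g$ stays away from $g_0$. By Lemma A.2 it also stays away from $g^*$, and $R(\hat g,\hat\theta)\ge R(\hat g,0)$ stays above $q$ by a fixed amount. This proves (ii). ∎

For Corollary 1, convexity gives $\xi\le L_n(w)\le\max_kL(\hat\beta_{(k)})$, and (i) is uniform in $k$. This proves the first claim. For the second, compare candidate $0$ with candidate $\lceil\kappa d^*\rceil$, where $\kappa>1$ is close enough to one that this candidate exists. ∎

### C. Proof of Theorem 2

Put $\hat M=M(\hat g)$ and $W=\hat\theta^{\rm T}Z$. Let $F$ be the $P_-$-distribution function of $\hat M-\hat g(U)$. Since $\hat g\to g_0$, its density obeys the bounds of Condition 4 with new constants. Set

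$$\Phi=F(\hat M+W)=P_-(H\mid Z).$$

Expectations below hold the sample fixed.

*Step 1: the minority centroid.* Let $\hat S=\{\hat g<1\}$. Let $I$ be the set of minority indices with $\phi_i\ne1_{\hat S}(u_i)$, and let $k=|I|$. For $i\in I$,

$$|1-\hat g(u_i)|\le|\hat\theta^{\rm T}z_i|.\tag{C.1}$$

By (B.2) and (E4), $\hat P_+W^2\to0$. Together with (C.1), (E2) and the bounded density, this gives $k=o(m)$. Hence $\hat q\to q$.

Define $\bar z=\hat P_+(Z1_{\hat S})/\hat q$, $\hat z=\hat P_+(\phi Z)/\hat q$ and $N=\|\bar z\|$. By (E3) and $k=o(m)$, both $\|\bar z\|_\infty$ and $\|\hat z\|_\infty$ tend to zero. Also

$$N=\{1+o(1)\}\{d/(qm)\}^{1/2}+O\{(\ell/m)^{1/2}\}.$$

By (E4),

$$\|\hat z-\bar z\|\le C\{k(\bar d+k\ell)\}^{1/2}/m=o(t).\tag{C.2}$$

If $k\ell\le\bar d$, this is $o\{(\bar d/m)^{1/2}\}$. Otherwise $k>\ell^2$, and by (E4) at least half of the indices in $I$ have $|\hat\theta^{\rm T}z_i|\le C\ell^{1/2}\|\hat\theta\|$. Then (C.1) and (E2) give $k/m\le C\ell^{1/2}\|\hat\theta\|$. In both cases,

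$$\|\hat z-\bar z\|\le o\{(\bar d/m)^{1/2}\}+C\ell\|\hat\theta\|.\tag{C.3}$$

*Step 2: upper bounds.* Every majority point with $\phi_j>0$ satisfies $\hat M+\hat\theta^{\rm T}z_j\ge0$. Averaging with weights $\phi_j$ and using (A.3) gives $\hat M+\hat\theta^{\rm T}\hat z\ge0$. Therefore $H$ contains the event

$$\{\hat M-\hat g(U)<\eta\|\hat\theta\|\}\cap\{W\ge\hat\theta^{\rm T}\hat z+\eta\|\hat\theta\|\}.$$

By (A.4) and Lemma A.3, for each fixed $\delta>0$,

$$F(\eta\|\hat\theta\|)\le C\epsilon\exp\{(1+\delta)\|\hat z\|^2/2\}.\tag{C.4}$$

By (C.2), $\limsup\|\hat z\|/t<1$. So (C.4) bounds $\|\hat\theta\|$ by a negative power of $n$. Now (C.3) gives $\|\hat z\|=\{1+o(1)\}N+o(1)$. Substituting into (C.4) proves the upper bound in (ii). It also shows that $\|\hat\theta\|\le C\omega$ when $d=O(m)$.

Lemma A.3 with $v=0$ and (A.4) give $F(\hat M)\le C\epsilon$. Hence $\hat M\le C\omega$ in both cases.

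*Step 3: the majority centroid.* On the majority sample, $\phi$ lies between the indicators of $H$ and of its closure. These sets have the same $P_-$-mass. By (E1), every halfspace $\mathcal H$ satisfies

$$|\hat P_-(\phi1_{\mathcal H})-P_-(H\cap\mathcal H)|\le C(\Gamma\epsilon)^{1/2}.\tag{C.5}$$

In particular, $E\Phi\sim q\epsilon$.

For a unit vector $e$, integrate (C.5) over $\mathcal H=\{\pm e^{\rm T}Z>x\}$ for $0<x<\ell$. The population tail beyond $\ell$ is negligible. By (E1), at most $C\bar d\ell$ majority points have $|e^{\rm T}z_j|>\ell$. By (E4), they contribute at most $C\Gamma\ell^{1/2}$. Thus

$$\|\hat P_-(\phi Z)-E(Z\Phi)\|\le C\ell(\Gamma\epsilon)^{1/2}.$$

With $\mu=E(Z\Phi)/(\epsilon\hat q)$, (A.3) now yields

$$\|\mu+2\lambda\hat\theta/(m\hat q)-\hat z\|\le C\ell^{3/2}(c\bar d/m)^{1/2}.\tag{C.6}$$

Combining this with (C.3),

$$\|\mu-\bar z\|\le o\{(\bar d/m)^{1/2}\}+C\ell\|\hat\theta\|.\tag{C.7}$$

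*Step 4: proof of (i).* We show that $\|\mu\|\asymp\|\hat\theta\|/\omega$. Since $\ell\omega\to0$, part (i) then follows from (C.7) and the expansion of $N$.

Recall that $\|\hat\theta\|\le C\omega$. Bessel's inequality and the moment bounds $\|W\|_{L^j}\le C_j\|\hat\theta\|$ give

$$\|E(Z\Phi)\|\le\|\Phi-F(\hat M)\|_{L^2}\le C\big\||W|(\omega+|W|)^{\alpha-1}\big\|_{L^2}\le C\omega^{\alpha-1}\|\hat\theta\|.$$

For the reverse bound, write $\hat\theta^{\rm T}E(Z\Phi)=E[W\{\Phi-F(\hat M)\}]$. The integrand is nonnegative. Choose a constant $c_1>0$ with $F(2c_1\omega)\le E\Phi/4$.

If $\hat M\ge c_1\omega$, restrict the expectation to $\{W\ge\eta\|\hat\theta\|\}$. This gives at least $\omega^{\alpha-1}\|\hat\theta\|^2/C$.

If $\hat M<c_1\omega$, restrict it to $\{W>c_1\omega\}$. This gives at least

$$c_1\omega\{E\Phi-F(2c_1\omega)-F(\hat M)\}\ge c_1\omega E\Phi/2\ge\omega^{\alpha-1}\|\hat\theta\|^2/C.$$

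Hence $\|E(Z\Phi)\|\asymp\omega^{\alpha-1}\|\hat\theta\|$, and dividing by $\epsilon\hat q\asymp\omega^\alpha$ proves the claim.

*Step 5: the lower bound in (ii).* Now $N\to\infty$, and $\|\mu-\bar z\|=o(N)$ by (C.7). Fix $\delta\in(0,1)$ and put $v=(1-\delta)\bar z$. For large $n$,

$$E\{\Phi(v^{\rm T}Z-\|v\|^2)\}=q\epsilon\{\delta(1-\delta)+o(1)\}N^2\ge\epsilon.$$

Apply Hölder's inequality with exponents $1+1/\delta$ and $1+\delta$. The norm of $\Phi$ is at most $C(\omega+\|\hat\theta\|)^\alpha$. For the other factor, use $x_+^{1+\delta}\le2e^x$ and Lemma A.3. This gives

$$\epsilon\le C(\omega+\|\hat\theta\|)^\alpha\exp\left\{-\frac{(1-\delta)^3N^2}{2(1+\delta)}\right\}.$$

Since $N^2\sim d/(qm)$ and $\delta$ is arbitrary, the proof is complete. ∎

### D. Proofs of Theorem 3 and Corollary 2

Write $g(u)=\gamma(u+h)$ and $\tau=1/\gamma-h$, so that $g(\tau)=1$. Near $\tau=1$, define

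$$G_0(\tau)=P_+(U<\tau)=\frac{1+\tau}4,\qquad G_1(\tau)=E_+(U1\{U<\tau\})=\frac{\tau^2-1}8,$$

and put $G=G_1+\epsilon G_0^2/2$. Let $\hat G_0$ and $\hat G_1$ be the empirical versions under $\hat P_+$. The population first-order conditions are $h^*=\epsilon G_0(\tau^*)$ and $G(\tau^*)=0$, so $\tau^*=1+O(\epsilon)$. We keep the notation of Part C and set

$$\Delta=\ell/m+\epsilon(\bar d\ell/m)^{1/2}.$$

*Step 1: linearization.* Theorem 2 gives $\|\hat\theta\|\le C\epsilon(\bar d/m)^{1/2}\le C\epsilon\ell^{-3/2}$. So $|W|\le\epsilon\ell^{-1/2}$ outside an event of negligible probability. As $E\Phi\sim\epsilon/2$, we have $\hat h\sim\epsilon/2$, and $\Phi=\hat h+W/\hat\gamma$ outside that event. Up to negligible errors,

$$P_-(H)=\hat h,\qquad E(Z\Phi)=\hat\theta/\hat\gamma,\qquad E_-(U1_H)=-\tfrac12(\hat h^2+\|\hat\theta\|^2/\hat\gamma^2).\tag{D.1}$$

*Step 2: $k/m\le C\Delta$.* Assume $k\ge1$. By (D.1), (C.2) and (C.6), $\hat\theta=\chi\bar z+\theta_3$ with $0<\chi\le C\epsilon$ and

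$$\|\theta_3\|\le C\epsilon\left[\{k(\bar d+k\ell)\}^{1/2}/m+\ell^{3/2}(c\bar d/m)^{1/2}\right].$$

By (E3), $|\chi\bar z^{\rm T}z_i|\le C\Delta$ for all $i$. By (E4), at least half of the indices in $I$ have $|\theta_3^{\rm T}z_i|\le C\|\theta_3\|(\bar d/k+\ell)^{1/2}$. Then (C.1) and (E2) give

$$\frac km\le C\Delta+C\epsilon\ell\frac km+C\epsilon\ell^{3/2}c^{1/2}\frac{\bar d}m\left(\frac mk\right)^{1/2}.$$

Since $\epsilon\ell\to0$, it follows that $k/m\le C\Delta+C\ell(\epsilon c^{1/2}\bar d/m)^{2/3}$. The last term is at most $C\Delta$, because $a\ge1/2$ gives $c\le C\epsilon$, and $\bar d\le m/\ell^3$.

*Step 3: the estimating equations.* Step 2 gives $\hat q=\hat G_0(\hat\tau)+O(\Delta)$ and $\hat P_+(\phi U)=\hat G_1(\hat\tau)+O(\Delta)$. Also $(\Gamma\epsilon)^{1/2}\le C\Delta$. By (C.5), (D.1) and (E2),

$$\hat h=\epsilon G_0(\hat\tau)+O(\Delta).\tag{D.2}$$

Next, integrate (C.5) over $\mathcal H=\{U<-x\}$ for $0<x<\epsilon$. The mass $P_-(H\cap\{U<-\epsilon\})$ is negligible. By (E1), at most $C\bar d\ell$ majority points have $\phi_j>0$ and $u_j<-\epsilon$. Each satisfies $|u_j|\le\hat h+|\hat\theta^{\rm T}z_j|/\hat\gamma$, so by (E4) they contribute at most $C\epsilon\Gamma$ to $|\hat P_-(\phi U)|$. With (D.1), (D.2) and $\|\hat\theta\|^2/\epsilon\le C\Delta$, we obtain

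$$\epsilon^{-1}\hat P_-(\phi U)=-\epsilon G_0(\hat\tau)^2/2+O(\Delta).$$

The equation for $U$ in (A.3) becomes

$$G(\hat\tau)-G(\tau^*)=-(\hat G_1-G_1)(\hat\tau)+2\lambda\hat\gamma/m+O(\Delta).\tag{D.3}$$

The right side is $O\{(\ell/m)^{1/2}+\Delta\}$, and $G'\to1/4$ between $\hat\tau$ and $\tau^*$. This bounds $\hat\tau-\tau^*$, and (D.2) then bounds $\hat h-h^*$. Together with the bound on $\hat\theta$ and $\epsilon\ell^{3/2}\to0$, this proves (i).

In (ii), $\Delta=o(m^{-1/2})$, and $\hat\tau-1$ and $\hat\gamma-1$ are bounded by a negative power of $n$. By (E2), replacing $\hat\tau$ and $\hat\gamma$ by $1$ on the right side of (D.3) costs $o(m^{-1/2})$. Also $\hat h-h^*=o(m^{-1/2})$ by (D.2). Since $\gamma=1/(\tau+h)$,

$$\hat\gamma-\gamma^*=4(\hat G_1-G_1)(1)-8\lambda/m+o(m^{-1/2}).$$

By Lindeberg's theorem, $m^{1/2}(\hat G_1-G_1)(1)$ is asymptotically centered normal with variance $E_+(U^21\{U<1\})=1/6$. As $\beta_1=2\gamma$, (ii) follows. ∎

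For Corollary 2, note that $\rho_n\asymp\epsilon(K\ell/m)^{1/2}$ and $\epsilon^{-2}\asymp n^{b(2/\nu-1)}$.

Inside the window, Theorem 3(i) gives the bound uniformly in $k$. Each leave-one-out fit is a CSSVM based on $n-1$ observations with the same target, so a union bound covers these fits too.

If $x<b(2/\nu-1)$, then $\rho_n=o(m^{-1/2})$, and candidate $0$ violates the bound by Theorem 3(ii). If $x>1-b$, candidate $\lceil2d^*\rceil$ is present and violates it by Theorem 1(ii). ∎
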